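# The Time Horizon Minority Game up to its first peak: exact stationary state for flat disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Time Horizon Minority Game, $N$ agents of memory $m$ score their strategies over the last $\tau$ steps. We study all horizons up to the first volatility peak, $\tau<2^{m+1}$, with two strategies per agent from the full strategy space. For flat disorder, in which all strategy pairs are equally represented, we find a stationary law in closed form: it is the law of a segment of a random feedback shift register. It is unique for $\tau<2^m$. As $m\to\infty$ with $\tau/2^{m+1}\to\theta\in(0,1)$, one ergodic class carries almost all its weight, and the volatility in that class satisfies $\sigma^2\sim N^2/[\pi(2^{m+1}-\tau)]$. For typical random disorder with $N$ at least a constant times $8^m$, we determine the recurrent states, and the asymptotic volatility when $2^{m+1}-\tau=2^{o(m)}$.

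## 1 Introduction

The Minority Game (MG) of Challet and Zhang [1] is a standard model of agents competing for a scarce resource. When agents are numerous, the outcome following a given history tends to be reversed when that history recurs [2]. This has been related to Eulerian circuits of the de Bruijn graph [3], described by finite Markov chains [4], and proved for a population containing every pair of strategies [5]. Hart, Jefferies and Johnson [6] introduced the Time Horizon Minority Game (THMG), in which scores cover only the last $\tau$ steps. They found that with real histories the volatility $\sigma$ oscillates with $\tau$, with deterministic peaks when $2^{m+1}$ divides $\tau+1$. They expressed $\sigma$ through a stationary vector of a matrix of size $2^{m+\tau}$, which they evaluated for $m=2$. Later work decomposed this chain into cycles [7], or replaced the window by exponential discounting [8]. To our knowledge the stationary vector has not been found in closed form.

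Here we ask what the THMG does before it reaches its first peak. Which windows of outcomes survive, with what probabilities, and with what volatility? For flat disorder and every $\tau<2^{m+1}$, the surviving paths are those which repeat no edge of the de Bruijn graph. A stationary law is obtained by giving each such path a factor $1/2$ for every distinct history in its interior. This law is unique for $\tau<2^m$. When $\tau/2^{m+1}\to\theta\in(0,1)$ it concentrates on one ergodic class, in which

$$\frac{\sigma^2_{\rm real}}{\sigma^2_{\rm random}}\longrightarrow\frac1{2(1-\theta)}\qquad(m\to\infty).$$

In this state, real histories lower the volatility for $\theta<1/2$ and raise it for $\theta>1/2$.

Section 2 reduces the game to a walk on the de Bruijn graph. Section 3 finds the recurrent states and the stationary law. Section 4 studies random shift registers and proves that there is a giant ergodic class. Section 5 evaluates the volatility, and Section 6 concludes.

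## 2 The Time Horizon Minority Game (THMG)

Throughout,

$$P=2^m,\qquad M=2P,\qquad 1\le\tau<M,\qquad L=\tau+1,\qquad k=M-\tau .$$

The outcome at step $t$ is $b_t\in\{0,1\}$. The history $\mu_t=(b_{t-m},\dots,b_{t-1})$ is one of the $P$ vertices of the de Bruijn graph. The word $e_t=(b_{t-m},\dots,b_t)$ is one of its $M$ edges, and leads from $\mu_t$ to $\mu_{t+1}$. The *sibling* $\bar e$ of an edge $e$ is the other edge leaving the same vertex.

The *window* at step $t$ is $(e_{t-\tau},\dots,e_{t-1})$; it is the $\mu$-path of Ref. [6]. Let $q^\mu$ be the number of its exits from $\mu$ with outcome 1, minus the number with outcome 0. A strategy $a\in\{\pm1\}^P$ then has score $a\cdot q$. Each agent plays the better of her two strategies, and tosses a coin if their scores are equal.

The attendance, which is the sum of the actions, is $A=A_D+A_U$. Here $A_D$ is fixed by the window, and $A_U$ is a sum of $N_U$ independent fair signs from the undecided agents. The outcome is 0 if $A>0$ and 1 if $A<0$. As in Ref. [3], a fair coin decides if $A=0$. The volatility $\sigma$ is the standard deviation of $A$.

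The disorder matrix $\Omega$ counts the agents holding each ordered pair of strategies. It is *flat* if all its entries are equal, in which case $N\ge4^P$. For a uniformly chosen pair $(a,a')$ put $\xi=(a-a')/2$ and $Y=\sum_{\nu\ne\mu}\xi^\nu q^\nu$. For flat $\Omega$, the values of $A_D/N$ and $N_U/N$ at history $\mu$ are

$$\alpha^\mu=\langle\xi^\mu\,{\rm Sgn}(\xi\cdot q)\rangle=\tfrac12\langle{\rm Sgn}(q^\mu+Y)\rangle,\qquad \beta^\mu=\tfrac12\Pr(Y=-q^\mu). \tag{1}$$

The variable $2Y$ is the difference of two independent copies of a variable taking at most $L$ values. Hence $Y$ is symmetric and $\Pr(Y=0)\ge1/L$. If $q^\mu\neq0$, it follows that $\alpha^\mu$ has the sign of $q^\mu$ and

$$|\alpha^\mu|-\beta^\mu=\tfrac12\Pr(|Y|<|q^\mu|)\ge\frac1{2L}. \tag{2}$$

If $q^\mu=0$, then $\alpha^\mu=0$ and $\beta^\mu\ge1/(2L)$. When $q$ has $K$ nonzero entries, all $\pm1$, and $q^\mu$ is one of them, Eq. (1) gives

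$$|\alpha^\mu|=\tfrac12\Pr(Y\in\{0,1\})=u_K,\qquad u_K=4^{-K}\binom{2K}K\sim\frac1{\sqrt{\pi K}} . \tag{3}$$

Equation (3), and Eq. (2) for such $q$, are essentially due to Acosta *et al.* [5].

Call $\Omega$ *nearly flat* if, for every window, $A_D/N$ and $N_U/N$ are within $1/(5L)$ of the values (1). For randomly drawn strategies, Hoeffding's inequality bounds the probability that this fails by $4\cdot2^{m+\tau}e^{-N/(50L^2)}$. Random disorder is therefore nearly flat with probability at least $1-e^{-(m+L)}$ once

$$N\ge100L^2(m+L). \tag{4}$$

A constant times $8^m$ agents suffice for all our horizons. By Eq. (2) and the line following it, every nearly flat game obeys this rule.

**Rule R.** If the two edges leaving $\mu_t$ occur unequally often in the window, the step is *forced* and takes the less used edge. Otherwise the step is *free* and each edge has positive probability. For flat $\Omega$ that probability is $1/2$.

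## 3 Stationary state of the THMG

We append the new edge to the window and study the Markov chain $X_t=(e_{t-\tau},\dots,e_t)$. A *trail* is a path with no repeated edge. Let $D(X_t)$ be the number of distinct histories among the interior vertices $\mu_{t-\tau+1},\dots,\mu_t$. By a *class* we mean a closed communicating class of the chain. By Rule R, all nearly flat games have the same classes.

A *register* $f$ chooses, at every vertex, one of the two bijections from incoming to outgoing edges. It is thus a permutation of the edges, namely a nonsingular feedback shift register of width $m+1$. Its cycles are closed trails, and a register with one cycle is an Eulerian circuit. An *arc* is a run of distinct consecutive edges on a cycle.

*Switching* a vertex changes its bijection. This either splits one cycle or joins two. When two cycles are joined, each becomes an arc of the new cycle.

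Let $\Lambda$ be the length of the cycle through a uniformly random edge of a uniformly random register, and put $Z=\Pr(\Lambda\ge L)$.

**Theorem 1.** *Let $\Omega$ be nearly flat and $\tau<2^{m+1}$.*

*(a) The recurrent states are exactly the trails of $L$ edges.*

*(b) If $\Omega$ is flat, the following law on these trails is stationary:*

$$\rho(X)=\frac{2^{-D(X)}}{MZ}. \tag{5}$$

*Every stationary law is a mixture of the normalized restrictions of $\rho$ to classes.*

*(c) If $\tau<2^m$, there is only one class.*

### The stationary weights

Put $w(X)=2^{-D(X)}$ for trails and $w(X)=0$ otherwise. A trail prescribes one bijection at each distinct interior vertex. So $w(X)$ is the probability that $X$ is an arc of a random register, a standard count for shift registers [9]. In particular, $\rho$ is the law of

$$X=(f^{-\tau}e,\dots,f^{-1}e,e),\quad\text{with $(f,e)$ uniform, conditioned on }\Lambda\ge L. \tag{6}$$

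Let $y$ be a trail of $\tau$ edges. Summing over its predecessor or its successor in the register gives

$$\sum_e w(ey)=\Pr(y\text{ is an arc of a cycle longer than }\tau)=\sum_{e'}w(ye'). \tag{7}$$

If the current state $ey$ is a trail, the left side is positive. Hence some edge leaving the end of $y$ is absent from $y$. Rule R chooses among exactly these absent edges, so the set of trails is closed.

For flat $\Omega$ the choice is uniform, and $w(ye')$ is the same for each allowed $e'$. By Eq. (7), the weight flowing into $ye'$ is therefore $w(ye')$. Thus $\rho$ is stationary. It charges every trail, so every trail is recurrent.

### All other states are transient

It suffices to reach a trail from an arbitrary state by some choice of the free steps. At each free step, choose the outcome opposite to the one at the previous visit to the same history, or 0 if there was none. The motion is now deterministic with finite memory, so it is eventually periodic.

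Fix a vertex. Let $t_1<t_2<\cdots$ be its visit times, including those in the initial window, and put $H_j=\sum_{i\le j}(2b_{t_i}-1)$. Let $\phi(j)$ be the number of visits before time $t_j-\tau$. At visit $j$ the relevant entry of $q$ is $H_{j-1}-H_{\phi(j)}$. Hence, for $j\ge2$ and after the initial window:

- at a forced step, $H_j$ lies between $H_{j-1}$ and $H_{\phi(j)}$, inclusive;
- at a free step, $H_j=H_{j-2}$.

So $H$ is bounded, and on the periodic orbit siblings are used equally often. The visit frequencies are then stationary for the simple random walk on the de Bruijn graph. They therefore all equal $1/P$.

Restrict attention to the periodic orbit, and suppose that $\max H-\min H\ge2$ at some vertex. Let $j_1$ be an index where $H$ is minimal. Let $j_{i+1}$ be the first index after $j_i$ at which $H$ takes the opposite extreme value, so that $j_{i+1}\ge j_i+2$.

For $j=j_{i+1}$, the value $H_j$ does not occur at any of the indices $j_i,\dots,j-1$. This step is therefore forced, and since $H_j$ is extreme, $H_{\phi(j)}=H_j$. Hence $\phi(j)<j_i$, which means $t_{j_{i+1}}-t_{j_i}\le\tau$. The vertex then has frequency at least $2/\tau>1/P$, a contradiction.

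So the exits alternate at every vertex. Such a walk is known to settle on an Eulerian circuit [10], and the argument is short. Let $p$ be the least return time of any edge, with $e_t=e_{t-p}$. By alternation, $\mu_t$ is visited at least three times in $[t-p,t]$. Two of these visits enter by the same edge, and minimality of $p$ gives $e_{t-1}=e_{t-1-p}$.

By induction the orbit has period $p$, with no edge repeated in a period. Every edge occurs, so $p=M\ge L$ and the states on the orbit are trails. This proves (a), and the last assertion of (b) follows.

### Uniqueness

Rule R allows the game to run round any cycle of length at least $L$, since the next edge is always absent from the window. Such a cycle therefore belongs to a single class. Joining it to another cycle does not change this class. By the argument just given, every class contains an Eulerian circuit.

We now use the classical transformation of Eulerian circuits [11]. Let $f\ne g$ be Eulerian circuits, and switch $f$ at a vertex where they differ. This gives two cycles. Some vertex shared by these cycles still differs from $g$, since otherwise $g$ would preserve the edge set of each. Switching it gives an Eulerian circuit $f'$ which is closer to $g$ by two switches. We call $f\to f'$ a *transposition*.

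The longer of the two intermediate cycles has at least $P$ edges. If $L\le P$, it lies in the class of both $f$ and $f'$. Iterating proves (c). ∎

As an example, take flat disorder with $m=\tau=2$, so that a window is a four-bit string. Equation (5) gives probability $0$ to 0000 and 1111, $1/26$ to 0101 and 1010, and $1/13$ to each other string. At the peak $\tau=M-1$, every trail of $L$ edges is an Eulerian circuit, which accounts for the locking seen there in Ref. [6].

The law $\rho$ is invariant under reversing the outcome string and under exchanging 0 and 1. The second symmetry gives $\langle A\rangle=0$. Let $K$ be the number of histories exited exactly once in the window. For flat $\Omega$, Eq. (3) gives the exact formula

$$\sigma^2=N^2\big\langle u_K^2\,\mathbf 1_{\rm forced}\big\rangle_\rho+\langle N_U\rangle_\rho . \tag{8}$$

## 4 Random registers and the giant class

From now on $m\to\infty$. We use three known results.

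**(F1)** The ratio $\Lambda/M$ converges in distribution to the uniform law on $(0,1)$ [9].

**(F2)** Let $\chi_i$ be finitely many indicators with means $p_i$. Suppose each $\chi_i$ is independent of the family of indicators outside a neighbourhood $B_i\ni i$. Then the total variation distance of $(\chi_i)$ from independent Poisson variables with the same means is at most [12]

$$4\sum_i\Big(\sum_{j\in B_i}p_ip_j+\sum_{j\in B_i\setminus\{i\}}\langle\chi_i\chi_j\rangle\Big).$$

**(F3)** A subset of $\{0,1\}^P$ of uniform measure between $\eta$ and $1-\eta$ has outer vertex boundary of measure at least $c_\eta/\sqrt P$, where $c_\eta>0$. This follows from Harper's isoperimetric theorem [13].

To evaluate Eq. (8) we must know where siblings lie along the cycles. For arcs $I,J$, let $S(I,J)$ be the number of $e\in I$ with $\bar e\in J$. Fix a constant $C\ge1$, put $\ell=\lceil C\sqrt M\rceil$ and $\omega=\ell^2/M$, and for edges $x,y$ define

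$$W(x,y)=\#\{1\le i,j\le\ell:\ f^jy=\overline{f^ix}\},\qquad \Delta(f)=\frac1{M^2}\sum_{x,y}\Big(1-\frac{W(x,y)}\omega\Big)_+ .$$

**Lemma 1.** *(a) For every register and all arcs $I,J$,*

$$\big|S(I,J)-|I||J|/M\big|\le M\Delta(f)+2\ell . \tag{9}$$

*(b) One switch changes $\Delta$ by at most $4\ell/M$.*

*(c) For a random register and fixed $C$, $\Pr(\Delta>1/C)=O(M^{-1/5})$.*

*(d) The expected number of cycles of a random register is $o(\sqrt M)$.*

*Proof.* (a) Since $f$ is a permutation, the average of $W$ over $x,y$ is exactly $\omega$. The positive and negative parts of $W-\omega$ therefore each sum to $\omega M^2\Delta$. Also

$$\sum_{x\in I,\,y\in J}W(x,y)=\sum_{i,j}S(f^iI,f^jJ),$$

and each term on the right is within $2\ell$ of $S(I,J)$. Dividing by $\ell^2$ gives Eq. (9).

(b) A switch changes $f$ on two edges. It therefore changes $(fx,\dots,f^\ell x)$ for at most $2\ell$ values of $x$.

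(c) Comparing register segments with coin tosses, and applying Poisson approximation to their repeats, is the approach of Ref. [9]. We make the comparison by an exact change of measure.

Take four independent uniform edges $x_1,\dots,x_4$. The paths $(x_a,fx_a,\dots,f^\ell x_a)$ spell four words of $m+1+\ell$ bits. Let $\Pr_0$ be the law under which all these bits are independent and fair.

A *frame* is one of the $4\ell$ subwords of length $m+2$. It describes two consecutive edges, and its middle $m$ bits are the vertex between them. Consider two frames with equal middles and different first bits. They form a *crossing* if their last bits differ, and a *merger* if their last bits agree.

Suppose that all the edges in the four words are distinct, and that there are $n$ crossings. The words then prescribe the register at $4\ell-n$ vertices, so

$$\Pr(\text{these words})=2^{n}\,{\Pr}_0(\text{these words}). \tag{10}$$

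In this case $W(x_1,x_2)$ is the number of crossings between words 1 and 2. The same holds for words 3 and 4.

We first work under $\Pr_0$. Two subwords of length $m$ at different positions agree with probability $2^{-m}$, even if they overlap. Outside an event of probability $O(m/\sqrt M)$, no initial edge $x_a$ is repeated, and no two frames within distance $4(m+2)$ in one word have equal middles. We discard these close pairs of frames. Tracing a repeated edge backwards then shows that the edges are all distinct exactly when there is no merger.

For each remaining pair of frames, a crossing and a merger each have probability $1/(2M)$. Call two such events neighbours if a frame of one overlaps a frame of the other. There are $O(m\ell^3)$ neighbouring pairs of events. We claim that two distinct neighbours have joint probability at most $2^{-2m}$.

Lay the words far apart on a line. Each event prescribes sums of bits modulo 2 along a matching, which is a translation. The two matchings run between the same two disjoint sets of positions, because close pairs were discarded. There are two cases.

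- If the translations differ, the union of the matchings has no cycle. The constraints are then independent.
- If the translations agree, the events are incompatible unless their middles are disjoint. Indeed, either they prescribe different last bits for the same pair, or the unequal first bits of one lie in the equal middles of the other.

This proves the claim, and (F2) applies with error $O(m/\sqrt M)$.

Let $n_1,n_2,n_3$ count the crossings between words 1 and 2, between words 3 and 4, and elsewhere. Let $\zeta=O(1)$ be their total mean, which is also the mean number of mergers. Up to the error above, these counts and the number of mergers are independent Poisson variables, with means $\omega/2$, $\omega/2$, $\zeta-\omega$ and $\zeta$.

Requiring no merger contributes a factor $e^{-\zeta}$, and Eq. (10) contributes $2^{n_1+n_2+n_3}$. Together these factors turn the law of $(n_1,n_2,n_3)$ into exactly the product Poisson law with doubled means. Restrict to $n_1+n_2+n_3\le m/4$, so that the error is at most $2^{m/4}O(m/\sqrt M)=O(M^{-1/5})$. The doubled Poisson law gives this range all but $O(M^{-1/5})$ of its mass. Hence everything omitted also has probability $O(M^{-1/5})$ for the random register.

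Thus $W(x_1,x_2)$ and $W(x_3,x_4)$ are within total variation distance $O(M^{-1/5})$ of independent Poisson variables of mean $\omega$. Let $\psi$ be the mean of $(1-V/\omega)_+$ for such a Poisson variable $V$. Then $\psi\le1/(2\sqrt\omega)\le1/(2C)$, and

$$\langle\Delta\rangle=\psi+O(M^{-1/5}),\qquad\langle\Delta^2\rangle=\psi^2+O(M^{-1/5}).$$

Chebyshev's inequality gives (c).

(d) The expectation equals $M\langle1/\Lambda\rangle$. A register path agrees in law with coin tossing until a vertex repeats, so $\Pr(\Lambda\le j)\le j^2/P$. Summing over dyadic ranges, cycles of length at most $\eta\sqrt M$ contribute $O(\eta\sqrt M)$. The others contribute at most $\eta^{-1}\sqrt M\Pr(\Lambda\le M^{3/4})+M^{1/4}$, which is $o(\sqrt M)$ by (F1). Now let $\eta\to0$. ∎

For $\tau\ge P$, a transposition may pass through two cycles which are both shorter than $L$. Equation (9) lets us avoid this by first moving edges from one to the other.

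**Lemma 2.** *Let $\tau/M\to\theta\in(0,1)$ and $\epsilon=(1-\theta)^4/10^4$. For large $m$, a transposition does not change the class of an Eulerian circuit $g$ with $\Delta(g)\le\epsilon$.*

*Proof.* The two switched vertices alternate along $g$. They cut it into arcs $I_1I_2I_3I_4$, and the new circuit is $g'=I_1I_4I_3I_2$. Label the arcs cyclically so that $|I_1|\ge M/4$. If $|I_3|+|I_4|<k$, the cycle $I_1I_2$ has length at least $L$ and lies in the class of both circuits. We reduce to this case.

Put $\kappa=1-\theta$, $h=\lfloor\kappa M/8\rfloor$ and $r=\lfloor\kappa h/8\rfloor$. By Eq. (9), $S(I,J)>0$ for any arcs of $g$ with at least $r$ edges each. Cut $I_3$ and $I_4$ into blocks of $h$ edges, leaving fewer than $2h$ edges over.

In each block, some edge $e$ among the first $r$ has its sibling among the last $r$. The piece $Q$ from $e$ to just before $\bar e$ is a closed trail, with $r\le h-2r\le|Q|<k$. Since $S(Q,I_1)>0$, it shares a vertex with $I_1$.

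Remove $Q$ and reinsert it in $I_1$ at that vertex. The cycle left after the removal has length at least $L$, so the class is unchanged. Make these moves one block at a time, in both $g$ and $g'$. The results have the form $I_1^*I_2I_3^*I_4^*$ and $I_1^*I_4^*I_3^*I_2$, where

$$|I_3^*|+|I_4^*|\le2h+2rM/h\le\kappa M/2<k .$$

This is the case already treated. ∎

**Theorem 2.** *If $\tau/M\to\theta\in(0,1)$, there is a class whose weight under $\rho$ tends to 1.*

*Proof.* Take $\epsilon$ from Lemma 2, and put $C=2/\epsilon$ and $\delta=\epsilon/(64C)$. Call a register *good* if $\Delta\le\epsilon/2$ and it has at most $\delta\sqrt M$ cycles. By Lemma 1, good registers have measure $1-o(1)$.

The graph is connected, so the cycles of a good register can be joined into an Eulerian circuit by at most $\delta\sqrt M$ switches. Fix one such circuit, and colour the register by its class. Every cycle of the register of length at least $L$ belongs to that class.

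Suppose two good registers differ at no more than $\delta\sqrt M$ vertices. Their circuits differ at no more than $3\delta\sqrt M$ vertices. The transpositions of Section 3 connect these circuits while staying within $4\delta\sqrt M$ switches of the first register. By Lemma 1(b), $\Delta\le\epsilon$ throughout. By Lemma 2, the two registers have the same colour.

Suppose that the measure of the largest colour does not tend to 1. Along a subsequence, the colours can then be divided into two groups, each of measure at least some fixed $\eta>0$. The first $\lfloor\delta\sqrt M\rfloor$ Hamming shells around one group contain no good register. By (F3) their total measure is bounded away from zero, a contradiction.

So one colour has measure $1-o(1)$. The theorem follows from Eq. (6), since $Z\to1-\theta>0$ by (F1). ∎

We call this class the *giant class*.

## 5 Results for the volatility

Let the window be part of a recurrent state, and let $F_t$ be the set of $k$ edges absent from it. For a multiset $F$ of edges, let $d(F)$ count the vertices with both outgoing edges in $F$. Then

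$$K=k-2d(F_t),$$

and a free step can occur only at a vertex counted by $d(F_t)$.

If $F$ is *balanced*, meaning that in- and out-degrees agree at every vertex, a standard entropy argument gives

$$2d(F)\le\frac{|F|\log_2|F|}{m+1}. \tag{11}$$

To see this, run the stationary random walk on $F$. A vertex with outgoing multiplicities $n_0,n_1$ contributes at least $2\min(n_0,n_1)/|F|$ bits to the entropy per step. The next $m+1$ outcomes spell an edge of $F$, so their total entropy is at most $\log_2|F|$.

Adding a path of $m$ edges from $\mu_{t-\tau}$ to $\mu_t$ makes $F_t$ balanced. Hence, if $\tau/M\to\theta\in(0,1)$, then for large $m$ every recurrent state satisfies

$$K\ge\frac{k+m}{m+1}\log_2\frac M{k+m}-m\ge\frac{c_\theta M}m,\qquad c_\theta>0. \tag{12}$$

**Theorem 3.** *Let $\Omega$ be flat, and let $m\to\infty$ with $\tau/2^{m+1}\to\theta\in(0,1)$.*

*(a) Under $\rho$, and in the stationary state of the giant class, the fraction of forced steps tends to $\theta$ and*

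$$\sigma^2\sim\frac{N^2}{\pi\,(2^{m+1}-\tau)}. \tag{13}$$

*(b) Start the game from zero scores and a uniformly random history. The probability that its first $L$ edges already form a state of the giant class tends to $1-\theta^2$.*

*(c) If the game starts from zero scores and is instead fed independent uniform histories, then $\sigma^2\sim N^2/(\pi2^m)$, uniformly over times $t\ge\tau$.*

*Proof.* (a) Use the representation (6), and fix a large $C$. Since $Z\to1-\theta$, we have $\Delta(f)\le1/C$ outside an event of conditional probability $O(M^{-1/5})$. The window is an arc $I$ of $\tau$ edges, so Eq. (9) then gives

$$K=\tau-S(I,I)=M\big[\theta(1-\theta)+O(1/C)+o(1)\big].$$

By Eq. (12), the exceptional event contributes only $O(mM^{-1/5})$ to $\langle Mu_K^2\rangle$. Letting $C\to\infty$ after $m$, we find that $Mu_K^2$ converges in mean to $1/[\pi\theta(1-\theta)]$.

The step $e$ is forced exactly when $\bar e$ lies in its window. For $f$ with $\Delta(f)\le1/C$, cut each cycle of length at least $L$ into arcs $J$ of length comparable to $M/\sqrt C$. The windows of the edges in $J$ all contain one arc of length $\tau-|J|$. They are all contained in one arc of length at most $\tau+|J|$. By Eq. (9), the fraction of forced edges in $J$ is $\theta+O(C^{-1/2})+o(1)$. Hence $\rho({\rm forced})\to\theta$.

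Since $N_U\le N=o(N^2/M)$, Eq. (8) gives $\sigma^2\sim N^2/[\pi(1-\theta)M]$, which is Eq. (13).

Both limits survive conditioning on the giant class. This class is the only one of weight above $1/2$, so it is invariant under exchanging 0 and 1. Its mean attendance therefore also vanishes.

(b) During the first $L$ steps nothing has been forgotten. Along a trail $X=(e_0,\dots,e_\tau)$, the first exit from each history is free and the second is forced. The probability of $X$ is therefore

$$P^{-1}2^{-\#\{\mu_0,\dots,\mu_\tau\}}=Z\rho(X)\big(1+\mathbf 1[\mu_0\in\{\mu_1,\dots,\mu_\tau\}]\big).$$

Reversing the outcome string turns the event in brackets into the event that the next step is forced. Its probability under $\rho$ thus tends to $\theta$. Summing over the giant class gives $(1-\theta)(1+\theta)+o(1)$.

(c) The current history is independent of $q$, and $\langle A\rangle=0$ by symmetry. Hence $\sigma^2=N^2\langle\|\alpha\|^2\rangle/P+O(N)$, where $\|\cdot\|$ is the Euclidean norm. We use the argument of the $2/\pi$ theorem for threshold functions [14]. For fixed $q\neq0$, Eq. (1) gives

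$$\|\alpha\|\ge\frac{\alpha\cdot q}{\|q\|}=\frac{\langle|\xi\cdot q|\rangle}{\|q\|},\qquad\|\alpha\|^2\le\langle|\xi\cdot\alpha|\rangle. \tag{14}$$

The second inequality shows that $\|\alpha\|\le1$ always.

With probability tending to 1, no history occurs more than $m$ times in the window, and a positive fraction of histories occur exactly once. On this event $\max_\mu|q^\mu|/\|q\|\to0$. By the central limit theorem, the first bound in (14) tends to $1/\sqrt\pi$, and $|\alpha^\mu|\le\Pr(|Y|\le m)\to0$ uniformly in $\mu$. The central limit theorem then applies to $\xi\cdot\alpha$ as well. The second bound gives $\|\alpha\|\le1/\sqrt\pi+o(1)$, so $\langle\|\alpha\|^2\rangle\to1/\pi$. ∎

The value in (c) matches the infinite-horizon estimate of Ref. [5]. Parts (a) and (c) give the ratio stated in Section 1.

Equation (13) grows as the peak approaches. Close to the peak, free steps become rare and their probabilities cease to matter. The volatility can then be found in every class, and for the random disorder of Eq. (4).

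**Theorem 4.** *Let $\Omega$ be nearly flat with $N\ge P$. Let $m\to\infty$, with $k=2^{m+1}-\tau\ge1$ and $\log k=o(m)$. Then, uniformly over stationary states,*

$$\sigma\sim N\,4^{-k}\binom{2k}k . \tag{15}$$

*Proof.* By Theorem 1, every stationary state is supported on trails.

First let $k>m/4$. Add to $F_t$ the $k$ oldest edges of the window, followed by a path of $m$ edges back to $\mu_t$. The resulting multiset $F^*$ is balanced and has at most $6k$ edges. It contains $F_s$ for $t\le s\le t+k$. Equation (11) gives $d(F^*)=o(k)$, so $K\sim k$ in every recurrent state. Free steps among the next $k$ occur at distinct vertices counted by $d(F^*)$, so their frequency is $o(1)$.

Now let $k\le m/4$. Decompose $F_t$ into closed trails and at most one open trail, which ends at $\mu_{t-\tau}$. Suppose both edges leaving $v=v_1\cdots v_m$ lie in $F_t$. Follow each through the decomposition until it returns to $v$ or the open trail ends.

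If both return, after $p$ and $p'$ steps, then $p+p'\le k$ and the word $v$ has periods $p$ and $p'$. The two exits then carry the bits $v_{m+1-p}$ and $v_{m+1-p'}$. Both equal $v_{m+1-p-p'}$, which is impossible for siblings. So one exit returns to $v$ and the other reaches $\mu_{t-\tau}$.

Thus $\mu_{t-\tau}$ lies at most $k$ steps after a word having a period at most $k$. There are at most $4^{k+1}$ such histories. Each has stationary probability at most $2/L$, since no edge repeats within $L$ consecutive steps. Hence, outside an event of probability $O(P^{-1/2})=o(u_k^2)$, the step is forced and $K=k$.

In both cases Eq. (3) gives

$$\big\langle\big(A/(Nu_k)+2b_t-1\big)^2\big\rangle\to0 .$$

Here the disorder error $1/(5L)$ and the coin noise in $A/N$, of size at most $N^{-1/2}$, are both $o(u_k)$. Finally, a trail of $L$ edges omits only $k-1$ edges, so $|\langle2b_t-1\rangle|\le k/L\to0$. This proves Eq. (15). ∎

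Counting back from the peak, $\sigma/N$ therefore tends to $\tfrac12,\tfrac38,\tfrac5{16},\tfrac{35}{128},\dots$. For large $k$, Eq. (15) takes the same form as Eq. (13).

## 6 Conclusion

For nearly flat disorder and horizons up to the first peak, the recurrent states of the THMG are the trails of the de Bruijn graph. For flat disorder the weights $2^{-D}$ are stationary, so the eigenvector problem of Ref. [6] has an explicit solution. It is unique for $\tau<2^m$. For $\tau/2^{m+1}\to\theta\in(0,1)$ it concentrates on one class, where the squared volatility is asymptotically inversely proportional to the number of edges absent from the window.

Several questions remain open. We have not treated $\tau\ge2^{m+1}$, the reduced strategy space, or populations as small as the $N=101$ simulated in Ref. [6]. Random disorder biases the free steps, so Eqs. (5) and (13) are claimed only for flat disorder. We have not bounded the duration of the transient. Finally, for $\tau\ge2^m$ we have not shown that a run which repeats an edge in its first $L$ steps is likely to end in the giant class.
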